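\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Non-uniqueness and Selection of the Adjoint Process for Risk-Sensitive Stochastic Optimal Control Problems with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
The first-order adjoint equation in the risk-sensitive maximum principle of Lim and Zhou is nonlinear. We ask which of its solutions $p$ is the gradient of the value function $V$. The costs and the diffusion coefficient are bounded, and the data have two bounded derivatives in the state. Along every optimal pair there is exactly one bounded solution. It is a supergradient of $V$, which need not be smooth. If the noise is nondegenerate, there are also solutions with all moments and an arbitrary initial value. When the diffusion coefficient does not depend on the state, the second-order adjoint process $P$ selects the bounded solution: it suffices that $P+\nu pp^\top$ be bounded below for some $\nu$ smaller than the risk-sensitive parameter. Neither of these two restrictions can be dropped. We also give a Carleman moment condition for uniqueness, which cannot be weakened in general. Both criteria are applied to a portfolio problem whose Hamiltonian system has infinitely many solutions.

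\section{Introduction}

The basic link between the \emph{maximum principle} (MP) and the \emph{dynamic programming principle} (DPP) is that the adjoint process is the gradient of the value function along an optimal trajectory (see \cite{YZ99}). One proves this by checking that the gradient solves the adjoint equation and then invoking uniqueness. In risk-sensitive control the adjoint equation is nonlinear. Does it still determine the adjoint process, and if not, what does?

We study this question for the system and the cost
\begin{gather*}
dX_s=f(s,X_s,u_s)ds+\sigma(s,X_s,u_s)dW_s,\\
J(u)=\mu^{-1}\log\E\exp\Big\{\mu\int_0^Tl(s,X_s,u_s)ds+\mu g(X_T)\Big\},\qquad \mu>0.
\end{gather*}

For a smooth value function $V$, Lim and Zhou \cite{LZ05} obtained an MP whose first-order adjoint pair $(p,q)$ solves a \emph{backward stochastic differential equation} (BSDE) with a quadratic generator. Moon et al.\ \cite{MDB19} extended it to games. Under further smoothness, Dong and Shi \cite{DS25} derived the relations
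\begin{equation}\label{DS}
p_s=V_x(s,\bar X_s),\qquad q_s=V_{xx}(s,\bar X_s)\bar\sigma(s),\qquad V_{xx}(s,\bar X_s)\le P_s,
\end{equation}
where $P$ is the second-order adjoint process. Their proof uses the uniqueness of square-integrable solutions of the nonlinear BSDE, which is asserted in \cite[Lemma 2.2]{DS25} and also in \cite[Theorem 3.1]{YZS19}.

Djehiche et al.\ \cite{DTT15} avoided smoothness by using a different adjoint equation. It is linear, but it contains the martingale integrand $\bar Z$ of the cost process. This approach has been extended to quadratic recursive costs \cite{HJX22,HLW26}, and Dong and Shi \cite{DS26} related its adjoint processes to the superjets of $V$. As noted in \cite[Remark 1]{DTT15} and \cite[Remark 3.3]{HJXX23}, the two adjoint equations agree \emph{provided that} $\bar Z=p^\top\bar\sigma$.

The simplest case of the nonlinear equation has the Burgers-type generator $pq$. Frei and dos Reis \cite{FR13} proved that scalar BSDEs of this type are well posed among bounded solutions. Non-uniqueness is known for certain generators that are quadratic or superquadratic in the martingale integrand \cite{AIP09,DHB11}. To our knowledge, the question of which unbounded solutions of the risk-sensitive adjoint equation must be excluded has not been studied.

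Under assumption (H1) below we prove the following.
\begin{itemize}
\item The identity $\bar Z=\bar p^\top\bar\sigma$ holds along every optimal pair, where $\bar p$ solves the linear equation. So the nonlinear equation has a bounded solution even if $V$ is not smooth (Theorem \ref{exist}).
\item If $\sigma$ does not depend on $x$, a lower bound on $P+\nu pp^\top$ for some $\nu<\mu$ forces $p=\bar p$, with no integrability assumption. In particular, if $V_{xx}$ exists and is bounded, the last relation in \eqref{DS} \emph{implies} the first (Theorem \ref{select}). The criterion fails for $\nu=\mu$, and it fails for general $\sigma$ (Examples \ref{ex1} and \ref{ex2}).
\item A square-integrable solution equals $\bar p$ if $\sum_k(\sup_s\|p_s\|_{L^k})^{-2}=\infty$. On the other hand, under nondegenerate noise every vector is the initial value of a solution with all moments. The series condition is optimal for every nondegenerate problem in which $\sigma$ does not depend on $x$ and the martingale integrand of $\bar p$ is bounded (Theorem \ref{moment}).
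\end{itemize}
Thus the uniqueness assertion quoted above is false, and \eqref{DS} must be read as a statement about the bounded solution. The bound on $P$ plays a role similar to that of Oleinik's one-sided condition for conservation laws \cite{O57}. The series condition is an analogue of T\"acklind's criterion for the heat equation \cite{T36}.

Section 2 sets up the problem, and Section 3 contains the main results. Section 4 treats the portfolio problem of \cite{DS25}. Section 5 lists what remains open.

\emph{Notations.} We write $\E_s=\E[\,\cdot\,|\mathcal F_s]$, $\|\cdot\|_k$ for the norm of $L^k(\Omega)$, and $y^*=\sup_{s\le T}|y_s|$. Matrices carry the Euclidean norm, and $q_j$ is the $j$th column of $q$. For an $\R^d$-valued process $h$ we put
\[
dW^h_s=dW_s-h_sds,\qquad \mathcal E(h)_s=\exp\Big\{\int_0^sh^\top dW-\frac12\int_0^s|h|^2dt\Big\}.
\]
A process $q$ is \emph{square-integrable} if $\E\int_0^T|q|^2dt<\infty$, and is \emph{BMO} if $\E_s\int_s^T|q|^2dt$ is uniformly bounded. Positive constants $c,C$ may change from line to line.

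\section{Problem statement and preliminaries}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_s)$, and let $U$ be a compact metric space. The state takes values in $\R^n$. Controls on $[t,T]$ are $U$-valued and progressively measurable for the filtration of $W_\cdot-W_t$. The value $V(t,x)$ is the infimum of the cost on $[t,T]$ when $X_t=x$. Throughout Sections 2 and 3 we assume:

\medskip\noindent
$(\mathbf{H1})$ The functions $f,\sigma,l,g$ are continuous, and their first and second derivatives in $x$ exist and are continuous and bounded. The functions $\sigma,l,g$ are bounded.
\medskip

We take the initial time to be $0$ and fix an optimal pair $(\bar u,\bar X)$. A bar on a coefficient means evaluation at $(s,\bar X_s,\bar u_s)$. We write $D_j$ for the Jacobian matrix of $\sigma_j$ in $x$ at that point. Some results use one of the following conditions.

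\medskip\noindent
$(\mathbf{H2})$ $\sigma=\sigma(s,u)$ does not depend on $x$.

\noindent
$(\mathbf{H3})$ $\bar\sigma(s)\bar\sigma(s)^\top\ge cI$ for some $c>0$.
\medskip

The adjoint equations of \cite{LZ05,MDB19}, namely (2.11) and (2.12) of \cite{DS25}, can be written in terms of
\begin{equation}\label{h}
h_s=\mu\bar\sigma(s)^\top p_s.
\end{equation}
The first-order equation is
\begin{equation}\label{first}
dp=-\Big[\bar f_x^\top p+\bar l_x+\sum_jD_j^\top(q_j+h_jp)\Big]ds+q\,dW^h,\qquad p_T=g_x(\bar X_T).
\end{equation}
The second-order equation is
\begin{equation}\label{second}
\begin{aligned}
dP=-\Big[&\bar f_x^\top P+P\bar f_x+\sum_j\big(D_j^\top PD_j+D_j^\top(Q_j+h_jP)+(Q_j+h_jP)D_j\big)\\
&+\mu\sum_j(q_j+D_j^\top p)(q_j+D_j^\top p)^\top+\bar H_{xx}\Big]ds+\sum_jQ_j\,dW^h_j,
\end{aligned}
\end{equation}
with $P_T=g_{xx}(\bar X_T)$. Here $H=l+\langle p,f\rangle+\sum_j\langle q_j+h_jp,\sigma_j\rangle$ is the Hamiltonian. A \emph{solution} is progressively measurable, with $p,P$ continuous on $[0,T]$ and $\int_0^T(|q|^2+|Q|^2)ds<\infty$ a.s. No moments are assumed unless stated.

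Define
\[
L_s=\E_s\exp\Big\{\mu\int_0^T\bar l\,dt+\mu g(\bar X_T)\Big\},\qquad \bar Y_s=\mu^{-1}\log L_s-\int_0^s\bar l\,dt.
\]
The martingale $L$ is bounded above and away from zero. Hence $dL=\mu L\bar Z\,dW$ for a BMO process $\bar Z$, and
\begin{equation}\label{Y}
d\bar Y=-\Big(\bar l+\frac\mu2|\bar Z|^2\Big)ds+\bar Z\,dW.
\end{equation}

We use three standard facts from dynamic programming (see \cite[Chapter 4]{YZ99} and \cite{M21}). The function $V(s,\cdot)$ is Lipschitz. If the state is restarted from $x$ at time $s$ with the control $\bar u$, the cost conditional on $\mathcal F_s$ is at least $V(s,x)$. Finally, $V(s,\bar X_s)=\bar Y_s$ a.s.

The next lemma is essentially known \cite{DTT15,DS26}. We include a proof because we need a uniform remainder.

\begin{mylem}\label{linear}
Let (H1) hold. The linear equation obtained from \eqref{first} by taking $h=\mu\bar Z^\top$ instead of \eqref{h} has a solution $(\bar p,\bar q)$ with $\bar p$ bounded and $\bar q$ BMO. For each $s$, almost surely,
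\begin{equation}\label{super}
V(s,x)\le\bar Y_s+\langle\bar p_s,x-\bar X_s\rangle+C|x-\bar X_s|^2\qquad\text{for all }x\in\R^n.
\end{equation}
In particular, $\bar p_s=V_x(s,\bar X_s)$ a.s.\ on the event where this gradient exists.
\end{mylem}

\begin{proof}
Let $(\pi,\kappa)$ be the square-integrable solution of the Lipschitz BSDE
\[
d\pi=-\Big[\bar f_x^\top\pi+\sum_jD_j^\top\kappa_j+L\bar l_x\Big]ds+\kappa\,dW,\qquad\pi_T=L_Tg_x(\bar X_T).
\]
For an $\mathcal F_s$-measurable vector $\delta$, let $d\eta=\bar f_x\eta\,dt+\sum_jD_j\eta\,dW_j$ with $\eta_s=\delta$. By It\^o's formula,
\begin{equation}\label{dual}
\langle\pi_s,\delta\rangle=\E_s\Big[L_T\Big(\int_s^T\langle\bar l_x,\eta\rangle dt+\langle g_x(\bar X_T),\eta_T\rangle\Big)\Big].
\end{equation}
So $\pi$ is bounded, and It\^o's formula for $|\pi|^2$ shows that $\kappa$ is BMO. The pair $\bar p=\pi/L$, $\bar q=\kappa/L-\mu\bar p\bar Z$ then solves the linear equation and has the stated bounds.

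Take $\delta=x-\bar X_s$, and let $X'$ be the state restarted from $(s,x)$ with the control $\bar u$. The usual SDE estimates give
\[
\E_s\sup_{t\ge s}\big(|X'_t-\bar X_t|^2+|X'_t-\bar X_t-\eta_t|\big)\le C|\delta|^2.
\]
Let $\Delta$ be the pathwise cost of $X'$ on $[s,T]$ minus that of $\bar X$. It is bounded, so $e^{\mu\Delta}\le1+\mu\Delta+C\Delta^2$. Taylor's formula and \eqref{dual} yield
\[
e^{\mu(V(s,x)-\bar Y_s)}\le L_s^{-1}\E_s[L_Te^{\mu\Delta}]\le1+\mu\langle\bar p_s,\delta\rangle+C|\delta|^2.
\]
Taking logarithms gives \eqref{super} for rational $x$, and then for all $x$ by continuity.
\end{proof}

\section{Main results}

From now on, \eqref{first} and \eqref{second} are always understood with $h$ given by \eqref{h}.

\subsection{The bounded solution}

\begin{mythm}\label{exist}
Let (H1) hold. Then $\bar Z_s=\bar p_s^\top\bar\sigma(s)$ for a.e.\ $s$, $\PP$-a.s. Consequently $(\bar p,\bar q)$ solves the nonlinear equation \eqref{first}.
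\end{mythm}

\begin{proof}
We show that the martingale $N=\int(\bar Z-\bar p^\top\bar\sigma)dW$ has finite variation. For $r<s$ put
\begin{gather*}
\omega(r,s)=\E\int_r^s(1+|\bar q|^2+|\bar Z|^2)dt,\\
\Delta=\bar X_s-\E_r\bar X_s,\qquad R=\bar Y_s-\E_r\bar Y_s-\langle\bar p_r,\Delta\rangle.
\end{gather*}
We have $\E|\Delta|^2\le C(s-r)$. Since $\bar p$ is bounded, It\^o's formula gives $\E|\bar p_t-\bar p_r|^2\le C\omega(r,s)$ for $t\in[r,s]$.

Integrate \eqref{super} in $x$ against the conditional law of $\bar X_s$ given $\mathcal F_r$. As $V(s,\bar X_s)=\bar Y_s$, we obtain
\[
\E_r\bar Y_s\le\bar Y_s-\langle\bar p_s,\Delta\rangle+C(|\Delta|^2+\E_r|\Delta|^2).
\]
Thus $R^-\le|\bar p_s-\bar p_r||\Delta|+C(|\Delta|^2+\E_r|\Delta|^2)$. Because $\E R=0$, it follows that $\E|R|=2\E R^-\le C\omega(r,s)$. By \eqref{Y} and the state equation,
\begin{align*}
\E|N_s-N_r-R|&\le C\,\E\int_r^s(1+|\bar f|+|\bar Z|^2)dt+\E\Big|\int_r^s(\bar p_t-\bar p_r)^\top\bar\sigma\,dW_t\Big|\\
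&\le C\omega(r,s)+C\sqrt{(s-r)\omega(r,s)}\le C\omega(r,s).
\end{align*}
So $\E|N_s-N_r|\le C\omega(r,s)$. Summing over dyadic partitions and using monotone convergence, we see that the continuous martingale $N$ has finite variation. Hence $N=0$.
\end{proof}

\begin{Remark}
Substituting this identity into the MP of \cite{DTT15,HJX22} (see \cite[Lemma 3.3]{DS26}) gives the MP of Lim and Zhou. Under (H1) and the assumptions of those papers, it therefore holds without smoothness of $V$.
\end{Remark}

We now reduce \eqref{first} to a simple form. Let
\[
\mathcal A=\bar f_x^\top+\mu\sum_j(\bar q_j+D_j^\top\bar p)\bar\sigma_j^\top,\qquad d\Psi=\Psi\Big(\mathcal A\,ds+\sum_jD_j^\top dW_j\Big),\quad\Psi_0=I.
\]

\begin{mylem}\label{normal}
Let (H1) hold. Then $\Psi^*$ and $(\Psi^{-1})^*$ have all moments. Put
\[
y=\Psi(p-\bar p),\qquad z_j=\Psi\big(q_j-\bar q_j+D_j^\top(p-\bar p)\big).
\]
The pair $(p,q)$ solves \eqref{first} if and only if
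\begin{equation}\label{nf}
dy=z\,dW^h,\qquad y_T=0,\qquad h=\mu\bar\sigma^\top(\bar p+\Psi^{-1}y).
\end{equation}
\end{mylem}

\begin{proof}
For a fixed vector $v\ne0$, the processes $\log|\Psi^\top v|$ and $\log|\Psi^{-1}v|$ have bounded diffusion coefficients, and their drifts are bounded by $C(1+|\bar q|)$. Since $\bar q$ is BMO, $\E\exp(c\int_0^T|\bar q|^2ds)<\infty$ for some $c>0$ \cite[Theorem 2.2]{K94}. The moment bounds follow.

Write $\delta p=p-\bar p$ and $\delta q=q-\bar q$. By Theorem \ref{exist}, \eqref{first} is equivalent to $\delta p_T=0$ and
\[
d\,\delta p=-\Big[\mathcal A\,\delta p+\sum_jD_j^\top\delta q_j+\sum_jh_j(\delta q_j+D_j^\top\delta p)\Big]ds+\delta q\,dW.
\]
The product rule turns this into \eqref{nf}.
\end{proof}

The difficulty in \eqref{nf} is that $\mathcal E(h)y$ is only a local martingale. The next lemma gives two ways around it. Part (a) is a Lyapunov test of Khasminskii type. The iteration in part (b) is modelled on Grigor'yan's proof of uniqueness for the heat equation \cite[Section 9]{G99}. By a \emph{weight} we mean a positive nondecreasing sequence $(m_k)_{k\ge1}$.

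\begin{mylem}\label{tests}
Let $h$ be progressively measurable with bounded paths, and let $dy=z\,dW^h$ on $[0,T]$.

(a) Suppose that $|y_T|\le c_0$ for a constant $c_0\ge0$. Suppose also that there is an It\^o process $dR=\alpha\,ds+\eta\,dW^h$ with $\alpha\le CR$ and $1+|y|^2+|h|^2\le CR$. Then $y^*\le c_0$.

(b) Suppose that $y_T=0$ and $y^*\in L^{4/3}$. Suppose also that $\sup_s\|h_s\|_k\le m_k$ for a weight with $\sum m_k^{-2}=\infty$. Then $y=0$.
\end{mylem}

\begin{proof}
(a) For $k>R_0$ let $\tau_k=\inf\{s:R_s\ge k\}\wedge T$. Up to this time $h$ is bounded, so $\PP_k=\mathcal E(h)_{\tau_k}\cdot\PP$ is a probability measure. Stopped at $\tau_k$, the process $y$ is a bounded $\PP_k$-martingale and $e^{-Cs}R_s$ is a $\PP_k$-supermartingale. Hence $\PP_k(\tau_k<T)\le e^{CT}R_0/k$, and
\[
\E\big[\mathcal E(h)_{s\wedge\tau_k}(|y_{s\wedge\tau_k}|-c_0)^+\big]\le\sqrt{Ck}\;\PP_k(\tau_k<T)\longrightarrow0.
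\]
Almost surely $\tau_k=T$ for large $k$. Fatou's lemma gives $|y_s|\le c_0$.

(b) By scaling $y$ we may assume $\|y^*\|_{4/3}\le1$. Put $\varepsilon(s)=\E|y_s|$. Fix an integer $N\ge1$ and times $s\le s'$ with $s'-s\le N/(3m_{80N}^2)$. Let
\[
\tau=\inf\Big\{t\ge s:\int_s^t|h|^2dr\ge N\Big\}\wedge s',\qquad M=\mathcal E(h1_{(s,\tau]}).
\]
By Minkowski's inequality, $\|\int_s^{s'}|h|^2dr\|_{40N}\le N/3$. So $\PP(\tau<s')\le e^{-40N}$. Also $\|M_\tau\|_8\le e^{7N/2}$.

On $[s,\tau]$ the local martingale $My$ is dominated by $M^*y^*\in L^1$. Therefore
\begin{align*}
\varepsilon(s)^2&\le\big(\E[M_\tau|y_\tau|]\big)^2\le e^{7N}\|y_\tau\|_{8/7}^2\le e^{7N}\|y_\tau\|_1\|y_\tau\|_{4/3}\\
&\le e^{7N}\big(\varepsilon(s')+\PP(\tau<s')^{1/4}\big)\le e^{7N}\big(\varepsilon(s')+e^{-10N}\big).
\end{align*}
Thus $\varepsilon(s')\le e^{-10N}$ implies $\varepsilon(s)\le e^{-N}$.

For $N=10^i$ the permitted step length is $\ell_i=10^i/(3m_{80\cdot10^i}^2)$. Cauchy's condensation test gives $\sum_i\ell_i=\infty$. Given $i$, choose $i'$ with $\ell_i+\dots+\ell_{i'}\ge T$. Starting from $\varepsilon(T)=0$, apply the implication with $N=10^{i'},10^{i'-1},\dots,10^i$ in turn. This gives $\varepsilon\le\exp(-10^i)$ on $[0,T]$. Let $i\to\infty$.
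\end{proof}

If $p$ is any bounded solution of \eqref{first}, then $h$ is bounded and $y^*$ has all moments. By Lemma \ref{tests}(b), \emph{$(\bar p,\bar q)$ is the only solution with bounded first component}.

\subsection{Selection by the second-order adjoint process}

\begin{mythm}\label{select}
Let (H1) and (H2) hold, and let $(p,q,P,Q)$ be any solution of \eqref{first}--\eqref{second}. If, for some constants $\nu<\mu$ and $C$,
\begin{equation}\label{lower}
P_s+\nu p_sp_s^\top\ge-CI\qquad\text{for all }s,\quad\PP\text{-a.s.},
\end{equation}
then $(p,q)=(\bar p,\bar q)$. Conversely, if $(p,q)=(\bar p,\bar q)$ and $(P,Q)$ is square-integrable, then $P$ is bounded.

In particular, if $V_{xx}$ exists and is bounded, then $V_{xx}(\cdot,\bar X)\le P$ implies $p=V_x(\cdot,\bar X)$.
\end{mythm}

\begin{proof}
Let $\dot\Phi=\bar f_x\Phi$ with $\Phi_0=I$. Both $\Phi$ and $\Phi^{-1}$ are bounded. By (H2), $D_j=0$ and $|\bar H_{xx}|\le C(1+|p|)$. The adjoint equations become
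\begin{align}
d(\Phi^\top p)&=-\Phi^\top\bar l_x\,ds+\Phi^\top q\,dW^h,\label{a1}\\
d(\Phi^\top P\Phi)&=-\Phi^\top(\mu qq^\top+\bar H_{xx})\Phi\,ds+\sum_j\Phi^\top Q_j\Phi\,dW^h_j.\label{a2}
\end{align}
Put
\[
R=C_1+\tr\big[\Phi^\top(P+\mu pp^\top)\Phi\big].
\]
By \eqref{lower}, $R\ge1+(\mu-\nu)|\Phi^\top p|^2$ if $C_1$ is large. In $dR$, the It\^o correction $\mu|\Phi^\top q|^2$ from \eqref{a1} cancels the quadratic term in \eqref{a2}. The drift of $R$ relative to $W^h$ is therefore
\[
-\tr(\Phi^\top\bar H_{xx}\Phi)-2\mu\langle\Phi^\top p,\Phi^\top\bar l_x\rangle\le C(1+|p|)\le CR.
\]
Apply Lemma \ref{tests}(a) to $y_s=\Phi_s^\top p_s+\int_0^s\Phi^\top\bar l_x\,dt$, whose terminal value is bounded. It shows that $p$ is bounded, so $(p,q)=(\bar p,\bar q)$.

Conversely, if $p=\bar p$, then $\mathcal E(h)=L/L_0$ by Theorem \ref{exist}. This density is bounded above and away from zero. Taking conditional expectations in \eqref{a2} under the corresponding measure gives $|P_s|\le C+C\,\E_s\int_s^T|\bar q|^2dt\le C$.

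The last assertion is the case $\nu=0$, combined with Lemma \ref{linear}.
\end{proof}

\subsection{Non-uniqueness and the optimal moment condition}

\begin{mythm}\label{moment}
Let (H1) hold, and let $(m_k)$ be a weight.

(i) If $\sum m_k^{-2}=\infty$, then $(\bar p,\bar q)$ is the only square-integrable solution of \eqref{first} with $\sup_s\|p_s\|_k=O(m_k)$.

(ii) Let (H3) hold. For every $\xi\in\R^n$, equation \eqref{first} has a solution with $p_0=\xi$ such that $p^*$ and $\int_0^T|q|^2ds$ have all moments.

(iii) Let (H2) and (H3) hold, and let $\bar q$ be bounded. If $\sum m_k^{-2}<\infty$, then the solution in (ii) can be chosen with $\|p^*\|_k=O(m_k)$.
\end{mythm}

\begin{Remark}
The process $\bar q$ is bounded if $V\in C^{1,3}$, $V_{sx}$ is continuous and $V_{xx}$ is bounded, because It\^o's formula then gives $\bar q=V_{xx}\bar\sigma$. Gaussian tails correspond to $m_k=\sqrt k$. Under the hypotheses of (iii), uniqueness holds for $m_k=\sqrt{k\log(k+1)}$ and fails for $m_k=\sqrt k\log(k+1)$. In particular, it fails among solutions with all exponential moments.
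\end{Remark}

The extra solutions come from the following scalar construction. As in \cite{DHB11}, it proceeds in stages that accumulate at $T$. Here the solution is kept below a slowly rising ceiling, and the nonlinear drift drives it to zero.

\begin{mylem}\label{steer}
Let $(m_k)$ be a weight with $\sum m_k^{-2}<\infty$. Let $\beta^0$ and $\gamma$ be progressively measurable $\R^d$-valued processes with bounded paths, and let $\psi:[0,T]^2\to\R^d$ be continuous and deterministic. Assume one of the following.

(a) $\beta^0$ is bounded, $\psi=0$, and $(|\gamma|+|\gamma|^{-1})^*$ has all moments.

(b) $|\gamma|+|\gamma|^{-1}$ is bounded, and $\E\exp(c\int_0^T|\beta^0|^2ds)<\infty$ for some $c>0$.

\noindent Then the equation
\begin{equation}\label{rho}
d\rho=\zeta\,[dW-(\beta+\rho\gamma)ds],\qquad\beta_s=\beta^0_s+\int_0^s\psi(s,t)\rho_t\,dt,
\end{equation}
has a solution with $\rho_0=1$ and $\rho_T=0$ such that $\rho^*$ and $\zeta^*$ have all moments. In case (b), moreover, $\|\rho^*\|_k=O(m_k)$ and $\E\exp(c\int_0^T\rho^2ds)<\infty$ for some $c>0$.
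\end{mylem}

\begin{proof}
\emph{Step 1: the ceiling.} Put $\tilde m_k=\min_{i\le k}(k/i)m_i$. This sequence is nondecreasing, $\tilde m_k\le m_k$, and $\tilde m_k/k$ is nonincreasing. Since $(m_k)$ is nondecreasing,
\[
\sum_k\tilde m_k^{-2}=\sum_kk^{-2}\max_{i\le k}i^2m_i^{-2}\le2\sum_kk^{-2}\sum_{i\le k}i\,m_i^{-2}\le4\sum_im_i^{-2}<\infty.
\]
Let $K_i=2\tilde m_i/m_1$, $\lambda=T/\sum_iK_i^{-2}$ and $t_i=\lambda(K_1^{-2}+\dots+K_i^{-2})$, with $t_0=0$. Then $t_i\uparrow T$. Define $K(s)=K_i$ on $[t_{i-1},t_i)$.

\emph{Step 2: the solution.} On $[t_{i-1},t_i)$ put $\rho=K\tanh w$, where
\begin{equation}\label{w}
dw=\frac K2\gamma^\top(dW-\beta\,ds)-\frac{K^2}4|\gamma|^2\tanh w\,ds.
\end{equation}
On each stage this is a pathwise Lipschitz integral equation with additive noise, so Picard iteration gives an adapted solution. Choose $w_0$ so that $\rho_0=1$, which is possible because $K_1=2$. At each $t_i$ reset $w$ so that $\rho$ is continuous. Let $\tau$ be the first zero of $\rho$, with $\tau=T$ if there is none, and set $\rho=0$ from then on. Before $\tau$, the resets can only decrease $w$.

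By It\^o's formula, \eqref{rho} holds on $[0,T)$ with
\begin{equation}\label{bounds}
\zeta=\tfrac12(K^2-\rho^2)\gamma^\top1_{\{s<\tau\}},\qquad0\le\rho\le K1_{\{s<\tau\}}.
\end{equation}

\emph{Step 3: the lifetime.} Before $\tau$, let $S=\sinh w\ge0$ and $F=\sqrt{1+S}$. Within a stage,
\[
dS=\frac K2\sqrt{1+S^2}\,\gamma^\top(dW-\beta\,ds)-\frac{K^2}8|\gamma|^2S\,ds.
\]
So the drift of $dF/F$ equals
\[
-\frac{K\sqrt{1+S^2}}{4(1+S)}\langle\gamma,\beta\rangle-K^2|\gamma|^2\frac{1+2S+3S^2}{32(1+S)^2}.
\]
This is at most $\frac14K|\gamma||\beta|-\frac1{32}K^2|\gamma|^2\le|\beta|^2-\frac1{64}K^2|\gamma|^2$. Moreover $F\ge1$, $F_0<2$, and $F$ jumps only downward. The supermartingale inequality gives
\begin{equation}\label{life}
\E\exp\int_0^{s\wedge\tau}\Big(\frac{K^2|\gamma|^2}{64}-|\beta|^2\Big)dt\le2,\qquad s<T.
\end{equation}
Put $\Theta=\int_0^\tau K^2dt$. In case (a), \eqref{life} shows that $\Theta\inf_s|\gamma_s|^2$ has an exponential moment. Hence $\Theta$ has all moments.

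In case (b), note that $\int_0^sK\,dt=o(K(s))$ as $s\uparrow T$, because $K$ increases to infinity. Therefore $|\beta|^2\le2|\beta^0|^2+K^2|\gamma|^2/128+C$. By \eqref{life},
\[
\E\exp\Big(c\,\Theta-2\int_0^T|\beta^0|^2dt\Big)<\infty.
\]
H\"older's inequality then gives $\E e^{c\Theta}<\infty$ for a smaller $c>0$.

\emph{Step 4: moments.} Let $\iota=\inf\{i:\tau\le t_i\}$. Each full stage contributes $\lambda$ to $\Theta$, so $\iota\le1+\Theta/\lambda$. Thus $\tau<T$ a.s., and \eqref{rho} holds on $[0,T]$ with $\rho_T=0$. By \eqref{bounds} and $K_\iota\le2\iota$, both $\rho^*$ and $\zeta^*$ have all moments.

In case (b) we have $\int_0^T\rho^2ds\le\Theta$ and $\|\iota\|_k\le Ck$. Since $\rho^*\le K_\iota\le K_k(1+\iota/k)$, we get $\|\rho^*\|_k\le Cm_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{moment}]
(i) The variable $\int_0^T|p|^2ds$ has all moments, and \eqref{first} gives
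\begin{equation}\label{sup}
p^*\le|p_0|+C\int_0^T\big(1+|p|^2+(1+|p|)|q|\big)ds+\Big(\int_0^\cdot q\,dW\Big)^*.
\end{equation}
By H\"older's and Doob's inequalities, $p^*\in L^{3/2}$. So the process $y$ of Lemma \ref{normal} has $y^*\in L^{4/3}$. Since $|h|\le C|p|$, Lemma \ref{tests}(b) gives $y=0$.

(ii) We may assume $v=\xi-\bar p_0\ne0$. Take
\[
\beta^0=\mu\bar\sigma^\top\bar p,\qquad\gamma=\mu\bar\sigma^\top\Psi^{-1}v,\qquad\psi=0.
\]
By (H3), $c/|\Psi|\le|\gamma|\le C|\Psi^{-1}|$. Hence Lemma \ref{steer}(a) applies, for instance with the weight $(k)_{k\ge1}$. The pair $(y,z)=(\rho v,v\zeta)$ solves \eqref{nf}. The corresponding solution of \eqref{first} is
\[
p=\bar p+\rho\Psi^{-1}v,\qquad q_j=\bar q_j+(\zeta_jI-\rho D_j^\top)\Psi^{-1}v.
\]
It has the required moments, and $p_0=\xi$.

(iii) Now $\mathcal A$ is bounded and $D_j=0$, so $\Psi$ and $\Psi^{-1}$ are bounded. Use Lemma \ref{steer}(b) in the same construction.
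\end{proof}

\subsection{Two examples}

\begin{Example}[The strict inequality $\nu<\mu$ is needed]\label{ex1}
Let $n=d=\mu=T=1$, $U=[-1,1]$, $f=u$, $\sigma=1$, $l=u^2/2$ and $g=0$. Then $V=0$ and $\bar p=0$. Along any control the adjoint equations are
\[
dp=-pq\,ds+q\,dW,\qquad dP=-(q^2+pQ)ds+Q\,dW,\qquad p_1=P_1=0.
\]
Non-uniqueness can be checked here by hand. Let $N_s=1+\int_0^s(1-t)^{-2}dW_t$, and let $\tau$ be its first zero. Then
\[
p_s=(1-s)N_{s\wedge\tau},\qquad q_s=(1-s)^{-1}1_{\{s<\tau\}}
\]
solves the first equation. The reflection principle gives $\PP(\tau>s)\le C(1-s)^{3/2}$, so $q$ is square-integrable. Since $q\ge0$, It\^o's formula gives $\E p_s^2\le1+\E\int_0^1q^2dt$.

Now take a solution from Theorem \ref{moment}(ii) with $p_0\ne0$. Then $(P,Q)=(-p^2,-2pq)$ is a square-integrable solution of the second equation. It satisfies \eqref{lower} with $\nu=\mu$, yet all three relations in \eqref{DS} fail.

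Moreover, let $u$ be the projection of $-p$ onto $U$. It minimizes $H$, which is convex in $(x,u)$, but $J(u)>0$. So convexity does not make the MP sufficient when the adjoint processes are only required to be square-integrable.
\end{Example}

\begin{Example}[Assumption (H2) is needed]\label{ex2}
Let $n=d=\mu=1$, $T=2$, $X_0=0$, $U=[0,2\pi]$, $f=l=g=0$ and $\sigma=1-\sin(x-u)$. Then $V=0$ and every control is optimal. Take $\bar u=W\bmod2\pi$, so that $\bar X=W$, $\bar\sigma=1$, $D_1=-1$ and $\bar H_{xx}=0$. Here $\gamma_s:=\Psi_s^{-1}=e^{W_s+s/2}$. Put
\[
N_s=\frac12+\int_0^s\gamma\,dW-\int_0^s\gamma^2dt=\gamma_s-\frac12-\int_0^s(\gamma+\gamma^2)dt.
\]
As long as $N>0$, the function $F_s=\frac12+\int_0^s\gamma^2dt$ satisfies $\dot F\ge F^2$, and hence $F_s\ge1/(2-s)$. Since $F_2<\infty$, the process $N$ has a first zero $\tau<2$. Define
\[
y_s=1+2\tanh\big(2N_{s\wedge\tau}-\operatorname{artanh}\tfrac12\big)\in[0,3).
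\]
Then $y_0>0$, $y_2=0$, and $dy=z(dW-\gamma y\,ds)$ with $0\le z\le4\gamma$. By Lemma \ref{normal}, $p=\gamma y$ solves \eqref{first}.

Equation \eqref{second} takes the form
\[
d(\Psi^2P)=-z^2ds+\Psi^2(Q-2P)dW^h,
\]
and $P=\gamma^2y(3-y)$ solves it. All four processes are square-integrable. We have $P\ge0=V_{xx}$, but $p_0>0=V_x$.
\end{Example}

\section{Applications to financial portfolio optimization}

We consider the one-factor market of \cite{KN02} in the form used in \cite[Section 4]{DS25}. After the change of measure made there, and up to an additive constant, the problem is
\begin{gather*}
dX=(b+BX-\chi u)ds+\Lambda\,dW,\qquad X_0=x_0,\\
J(u)=\theta^{-1}\log\E\exp\Big\{\theta\int_0^Tl(s,X_s,u_s)ds\Big\},\\
l(s,x,u)=\frac\Sigma2u^2-r_s-u(a+Ax-r_s).
\end{gather*}
Here $u\in\R$ is the fraction of wealth held in the stock, $\theta>0$, and $r$ is a bounded deterministic interest rate. The volatilities $\sigma,\Lambda\in\R^{1\times2}$ of the stock and the factor are nonzero constants. We have written $\Sigma=(\theta+1)\sigma\sigma^\top$ and $\chi=\theta\Lambda\sigma^\top$.

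We study this transformed problem with a fixed Brownian motion $W$. It does not satisfy (H1), but Lemmas \ref{tests} and \ref{steer} apply directly.

\subsection{MP approach}

The Hamiltonian is minimized by $\mathsf u(s,x,p)=(\chi p+a+Ax-r_s)/\Sigma$. With $u_s=\mathsf u(s,X_s,p_s)$ and $h=\theta\Lambda^\top p$, the Hamiltonian system of \cite{DS25} is
\begin{equation}\label{ham}
\left\{\begin{aligned}
dX&=(b+BX-\chi u)ds+\Lambda\,dW,& X_0&=x_0,\\
dp&=-(Bp-Au)ds+q\,dW^h,& p_T&=0.
\end{aligned}\right.
\end{equation}
The second-order adjoint equation is
\begin{equation}\label{ham2}
dP=-(2BP+\theta|q|^2)ds+Q\,dW^h,\qquad P_T=0.
\end{equation}
The process $P$ plays no part in the minimization of the Hamiltonian.

\subsection{DPP approach}

By \cite[Section 4.2 and Remark 4.1]{DS25}, the HJB equation has a solution $V(s,x)=\frac12\Gamma_sx^2+\phi_sx+\phi^0_s$ with $V(T,\cdot)=0$, where $\Gamma$ solves a Riccati equation. Completing the square gives, for all $u$,
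\begin{equation}\label{square}
V_s+l+V_x(b+Bx-\chi u)+\frac{|\Lambda|^2}2(V_{xx}+\theta V_x^2)=\frac\Sigma2\big(u-\mathsf u(s,x,V_x)\big)^2.
\end{equation}
Let $(\bar u,\bar X)$ be the pair generated by the feedback $\mathsf u(s,x,V_x(s,x))$. The process $\bar X$ is Gaussian.

\subsection{Relationship between MP and DPP}

\begin{mythm}\label{portfolio}
(i) For a square-integrable solution $(X,p,q)$ of \eqref{ham}, the following are equivalent.
\begin{itemize}
\item[(A)] $p_s=\Gamma_sX_s+\phi_s$ for all $s$, so that $u=\bar u$.
\item[(B)] Equation \eqref{ham2} has a solution for which $P+\nu p^2$ is bounded below by a constant, for some $\nu<\theta$.
\item[(C)] $\sup_s\|p_s\|_k=O(m_k)$ for some weight with $\sum m_k^{-2}=\infty$.
\end{itemize}

(ii) Let $(m_k)$ be a weight with $\sum m_k^{-2}<\infty$, and let $\xi\ne V_x(0,x_0)$. Then \eqref{ham} has a square-integrable solution with $p_0=\xi$ and $\|p^*\|_k=O(m_k)$. If $\Lambda\sigma^\top\ne0$, its portfolio satisfies $J(\bar u)<J(u)\le\infty$.
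\end{mythm}

\begin{proof}
Put $\delta_s=p_s-V_x(s,X_s)$ and $\tilde B_s=B-\chi(\chi\Gamma_s+A)/\Sigma$. Then $u-\mathsf u(s,X,V_x)=\chi\delta/\Sigma$. Differentiate \eqref{square} in $x$ and apply It\^o's formula to $V_x(s,X_s)$. This shows that \eqref{ham} is equivalent to
\begin{align*}
d(X-\bar X)&=\big[\tilde B(X-\bar X)-\chi^2\delta/\Sigma\big]ds,& X_0&=\bar X_0,\\
d\delta&=-(\tilde B+\theta|\Lambda|^2\Gamma)\delta\,ds+(q-\Gamma\Lambda)dW^h,&\delta_T&=0.
\end{align*}
Let $\Psi_s=\exp\int_0^s(\tilde B+\theta|\Lambda|^2\Gamma)dt$, which is deterministic, and put $y=\Psi\delta$ and $z=\Psi(q-\Gamma\Lambda)$. The system becomes
\begin{equation}\label{reduced}
\begin{gathered}
dy=z\,dW^h,\qquad y_T=0,\qquad h=\theta\Lambda^\top\big(V_x(s,X_s)+y_s/\Psi_s\big),\\
X_s=\bar X_s+\int_0^s\psi_0(s,t)y_t\,dt,
\end{gathered}
\end{equation}
where $\psi_0$ is a continuous deterministic kernel.

(i) Under (A), $p$ is Gaussian, so (C) holds with $m_k=\sqrt k$. Also $q=\Gamma\Lambda$, so \eqref{ham2} has a bounded deterministic solution and (B) holds.

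Assume (B), and put $R=C_1+X^2+e^{2Bs}(P+\theta p^2)$. For large $C_1$ we have $R\ge c(1+X^2+p^2)$. The terms in $|q|^2$ cancel, and the drift of $R$ relative to $W^h$ is
\[
2X(b+BX-\chi u+\theta|\Lambda|^2p)+|\Lambda|^2+2\theta e^{2Bs}Apu\le CR.
\]
Lemma \ref{tests}(a) with $c_0=0$ gives $y=0$, which is (A).

Assume (C). Gronwall's inequality shows that $X^*$ has all moments. As in \eqref{sup}, $p^*\in L^{3/2}$. Lemma \ref{tests}(b) again gives $y=0$.

(ii) Put $v=\xi-V_x(0,x_0)$, and apply Lemma \ref{steer}(b) with
\[
\beta^0_s=\theta\Lambda^\top V_x(s,\bar X_s),\qquad\psi(s,t)=\theta\Lambda^\top\Gamma_s\psi_0(s,t)v,\qquad\gamma_s=\theta\Lambda^\top v/\Psi_s.
\]
Then $(y,z)=(v\rho,v\zeta)$ solves \eqref{reduced}, and $\beta_s=\theta\Lambda^\top V_x(s,X_s)$. Since $(X-\bar X)^*\le C(\int_0^T\rho^2ds)^{1/2}$, we have
\begin{equation}\label{gauss}
\E\exp\big(c(X^*)^2\big)<\infty\qquad\text{for some }c>0.
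\end{equation}
Hence $\|p^*\|_k\le C(\sqrt k+m_k)$. This is $O(m_k)$, because $km_k^{-2}\le\sum_im_i^{-2}$.

By \eqref{square} and It\^o's formula for $V(s,X_s)$,
\[
e^{\theta(J(u)-V(0,x_0))}=\E\Big[\mathcal E(\beta)_T\exp\Big\{\frac{\theta\chi^2}{2\Sigma}\int_0^T\delta_s^2\,ds\Big\}\Big].
\]
By \eqref{gauss}, Novikov's condition for $\beta$ holds on all sufficiently short intervals. So $\E\,\mathcal E(\beta)_T=1$ \cite[Corollary 3.5.14]{KS91}. Since $\delta$ is continuous and $\delta_0=v\ne0$, the right side exceeds $1$ when $\chi\ne0$. The same identity with $\delta=0$ gives $J(\bar u)=V(0,x_0)$.
\end{proof}

\begin{Remark}
When the stock and the factor are correlated, every initial position $u_0\in\R$ is therefore taken by some square-integrable solution of the Hamiltonian system. The inequality $\Gamma\le P$ is verified in \cite{DS25} for the solution found by an affine ansatz. By Theorem \ref{portfolio}, it holds for no other square-integrable solution.
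\end{Remark}

\section{Concluding remarks}

Under (H1), the nonlinear adjoint equation has exactly one bounded solution along each optimal pair, and this is the solution linked to the value function. Under nondegenerate noise, finiteness of all moments does not identify it. The Carleman condition does, and so does a lower bound on the second-order adjoint process when $\sigma$ does not depend on the state.

Two questions remain open. We have not determined which degenerate diffusions admit extra square-integrable solutions. Also, the Carleman condition is shown to be optimal for an individual problem only in the settings of Theorems \ref{moment}(iii) and \ref{portfolio}. A particular state-dependent diffusion might have a larger uniqueness class.

\begin{thebibliography}{99}

\bibitem{AIP09}S. Ankirchner, P. Imkeller, and A. Popier, On measure solutions of backward stochastic differential equations, \emph{Stoch. Proc. Appl.}, 119(9), 2744-2772, 2009.

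\bibitem{DHB11}F. Delbaen, Y. Hu, and X.B. Bao, Backward SDEs with superquadratic growth, \emph{Probab. Theory Relat. Fields}, 150, 145-192, 2011.

\bibitem{DTT15}B. Djehiche, H. Tembine, and R. Tempone, A stochastic maximum principle for risk-sensitive mean-field type control, \emph{IEEE Trans. Autom. Control}, 60(10), 2640-2649, 2015; arXiv:1404.1441.

\bibitem{DS25}H.Q. Dong, J.T. Shi, Relationship between maximum principle and dynamic programming principle for risk-sensitive stochastic optimal control problems with applications, arXiv:2507.06504, 2025.

\bibitem{DS26}H.Q. Dong, J.T. Shi, Relationship between MP and DPP for risk-sensitive stochastic optimal control problems: Viscosity solution framework, arXiv:2602.05361, 2026.

\bibitem{FR13}C. Frei, G. dos Reis, Quadratic FBSDE with generalized Burgers' type nonlinearities, perturbations and large deviations, \emph{Stoch. Dyn.}, 13(2), 2013; arXiv:1205.3581.

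\bibitem{G99}A. Grigor'yan, Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds, \emph{Bull. Amer. Math. Soc.}, 36(2), 135-249, 1999.

\bibitem{HJX22}M.S. Hu, S.L. Ji, and R.D. Xu, A global stochastic maximum principle for forward-backward stochastic control systems with quadratic generators, \emph{SIAM J. Control Optim.}, 60(3), 1791-1818, 2022.

\bibitem{HJXX23}M.S. Hu, S.L. Ji, R.D. Xu, and X.L. Xue, A BSDE approach to the asymmetric risk-sensitive optimization and its applications, arXiv:2305.09430, 2023.

\bibitem{HLW26}Y. Hu, F. Li, and J.Q. Wen, A global stochastic maximum principle for forward-backward stochastic control systems with quadratic convex generator and unbounded terminal condition, arXiv:2609.21451, 2026.

\bibitem{KS91}I. Karatzas, S.E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer-Verlag, New York, 1991.

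\bibitem{K94}N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math., 1579, Springer-Verlag, Berlin, 1994.

\bibitem{KN02}K. Kuroda, H. Nagai, Risk-sensitive portfolio optimization on infinite time horizon, \emph{Stoch. Stoch. Rep.}, 73(3-4), 309-331, 2002.

\bibitem{LZ05}A.E.B. Lim, X.Y. Zhou, A new risk-sensitive maximum principle, \emph{IEEE Trans. Autom. Control}, 50(7), 958-966, 2005.

\bibitem{M21}J. Moon, Generalized risk-sensitive optimal control and Hamilton-Jacobi-Bellman equation, \emph{IEEE Trans. Autom. Control}, 66(5), 2319-2325, 2021.

\bibitem{MDB19}J. Moon, T.E. Duncan, and T. Ba\c{s}ar, Risk-sensitive zero-sum differential games, \emph{IEEE Trans. Autom. Control}, 64(4), 1503-1518, 2019.

\bibitem{O57}O.A. Oleinik, Discontinuous solutions of non-linear differential equations, \emph{Uspekhi Mat. Nauk}, 12(3), 3-73, 1957.

\bibitem{T36}S. T\"acklind, Sur les classes quasianalytiques des solutions des \'equations aux d\'eriv\'ees partielles du type parabolique, \emph{Nova Acta Soc. Sci. Upsal.}, 10, 1-57, 1936.

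\bibitem{YZS19}L. Yang, Y.Y. Zheng, and J.T. Shi, An optimal investment problem under correlated noises: Risk-sensitive stochastic control approach, arXiv:1902.08928, 2019.

\bibitem{YZ99}J.M. Yong, X.Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer-Verlag, New York, 1999.

\end{thebibliography}
\end{document}
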